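\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{The Exact Critical Database Size for Effective Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches at the users of a shared link lower its peak load, but the benefit fades as the database grows. Suppose that a unit of cache memory costs $\alpha$ units of worst-case rate. Ajaykrishnan, Prem, Prabhakaran and Vaze bounded the number of files $N(\alpha,K)$ at which caching stops paying for $K$ users. We show that
$N(\alpha,K)=\lceil\sum_{k=1}^K\max\{1,k/\alpha\}\rceil$
for all $\alpha>0$ and all $K$, with no restriction on the code. The upper bound follows from a converse of Yu, Maddah-Ali and Avestimehr. The lower bound comes from a new nonlinear strategy, which shows that their converse has the exact slope at zero memory whenever there are $N\ge K$ files. When $K<N<K(K+1)/2$ and this slope is not an integer, we also improve their converse for small caches by a term quadratic in the cache size. In these cases, which include four files and three users, the achievable region is not a polygon, and linear codes do not attain the optimal slope.
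\end{abstract}

\section{Introduction}
A content delivery network has to be built for its busiest hours. Part of the peak traffic can be moved to quieter hours by filling memories at the users before their requests are known. Maddah-Ali and Niesen~\cite{MN} modelled this by a server with $N$ files and $K$ users, each with a cache of $M$ files. They showed that one coded transmission can serve several users with different requests, and they bounded the least worst-case rate $R^*(M)$ from both sides.

Ajaykrishnan, Prem, Prabhakaran and Vaze~\cite{APPV} asked when caching is worth its cost. Their main theorem is a lower bound on $\alpha M+R^*(M)$, where $\alpha$ is the price of memory. They used it to estimate the smallest number of files $N(\alpha,K)$ for which this cost cannot be brought below $K$. To leading order in $K$, their estimates are $K^2/(2\alpha)$ from below and, for integer $\alpha$, $3K^2/(4\alpha)$ from above.

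Further lower bounds on $R^*(M)$ were found in~\cite{GR,WBW,YMA}, and computer-aided bounds in~\cite{Tian}. The bound of Yu, Maddah-Ali and Avestimehr~\cite{YMA} shows that the strategy of~\cite{MN} is optimal for $M\le N/K$ when $N\ge K(K+1)/2$. It also determines $N(\alpha,K)$ for $\alpha\le1$, and its leading term for every fixed $\alpha$. The optimal rate under uncoded placement was found in~\cite{WTP,YMA2}. Coded placement does better for small caches when $N\le K$~\cite{CFL,GV}, and the strategy of~\cite{GV} still helps when $N$ is a little larger than $K$ (see~\cite{Tun}). For $K<N<K(K+1)/2$, the slope of $R^*$ at $M=0$ has, to our knowledge, remained open. This is the range that governs $N(\alpha,K)$ for $1<\alpha<K$.

In this paper we find that slope for all $N\ge K$. It equals $-\sigma$, where
\[
\sigma=\max_{0\le m<K}\frac{K(K+1)-m(m+1)}{2(N-m)}.
\]
The inequality $R^*(M)\ge K-\sigma M$ is from~\cite{YMA}. Our contribution is a strategy that approaches this slope, in which a user stores the position of a rare pattern in the database. As a result,
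\[
N(\alpha,K)=\left\lceil\,\sum_{k=1}^K\max\Big\{1,\frac k\alpha\Big\}\right\rceil
\qquad\text{for all }\alpha>0,\ K\ge1.
\]
We then improve the lower bound. If $K<N<K(K+1)/2$ and $\sigma$ is not an integer, we prove that $R^*(M)\ge K-\sigma M+M^2/(96N^5)$. For these parameters and small $M$, this is stronger than any bound made of finitely many linear inequalities, including those of~\cite{APPV} and~\cite{YMA}.

Two ideas are borrowed from other areas. The strategy uses Euclidean distances to enforce linear relations. This idea goes back to Behrend~\cite{Beh}, underlies the graphs of Ruzsa and Szemer\'edi~\cite{RS}, and was developed for larger cliques by Gowers and Janzer~\cite{GJ}. The lower bound uses the copy technique of Zhang and Yeung~\cite{ZY} and a form of the inequalities with which Mat\'u\v{s}~\cite{Mat} showed that the entropy region is not polyhedral. Chan and Grant~\cite{CG} carried properties of that region over to specially built networks, and Ruzsa--Szemer\'edi graphs have recently been used to study the region itself~\cite{RSent}.

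Section~II fixes the model. Section~III reviews known strategies and presents the new one. Section~IV gives the improved lower bound, Section~V determines the critical database size, and Section~VI lists what remains open. The longer proofs are in the Appendix.

\section{System Model}
We use the model of~\cite{MN,APPV}. The database consists of $N$ independent files $W_1,\dots,W_N$, each uniform on $F$ bits. In the placement phase, user $k$ stores a function $Z_k$ of the database, of at most $MF$ bits, where $0\le M\le N$. In the delivery phase, the server learns the request vector $d=(d_1,\dots,d_K)$ and broadcasts a signal $X_d$ of at most $RF$ bits. User $k$ has to recover $W_{d_k}$ from $X_d$ and $Z_k$. All encoding and decoding maps are arbitrary. A scheme is called \emph{linear} if the files are vectors over a finite field and all caches and signals are linear functions of the database.

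\begin{definition}
A pair $(M,R)$ is \emph{achievable} if, for each $\varepsilon>0$ and all large $F$, some scheme with these parameters has error probability below $\varepsilon$ for every request vector. The infimum of the rates achievable with memory $M$ is denoted by $R^*(M)$.
\end{definition}

Splitting the files between two schemes (memory sharing) shows that $R^*$ is convex. We write $[n]=\{1,\dots,n\}$, $W_{[n]}=(W_1,\dots,W_n)$ and $x^+=\max\{x,0\}$. Logarithms are to base $2$. For $N\ge K$ put
\begin{equation}\label{eq:sigma}
G_m=\sum_{s=m+1}^Ks,\qquad
\sigma_m=\frac{G_m}{N-m}\quad(0\le m<K),\qquad
\sigma=\max_{0\le m<K}\sigma_m,
\end{equation}
and set $G_K=\sigma_K=0$. These numbers satisfy
\begin{equation}\label{eq:rec}
(N-k+1)\,\sigma_{k-1}=k+(N-k)\,\sigma_k,\qquad k\in[K].
\end{equation}

\section{Caching Strategies}
Let $N\ge K$, so that $R^*(0)=K$. We compare strategies by their \emph{gain} $(K-R)/M$, the rate saved per unit of memory.

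\subsection{Coded Caching}
The strategy of~\cite{MN} achieves the pair $\big(\frac NK,\frac{K-1}2\big)$. Memory sharing gives the rate $K-\sigma_0M$ for $M\le N/K$, so the gain is $\sigma_0=K(K+1)/(2N)$. No scheme with uncoded placement has a smaller rate~\cite{WTP,YMA2}.

\subsection{Coded Content Placement}
G\'omez-Vilardeb\'o~\cite{GV} stores sums of pieces of $g$ different files. For $N\ge K$, the pairs listed in~\cite[eq.~(6)]{Tun} for this strategy have gain
\begin{equation}\label{eq:GV}
\frac{g(K+1)}{g+1}\binom Kg\Big/\binom Ng,\qquad g\in[K].
\end{equation}
The value at $g=1$ is $\sigma_0$. The ratio of consecutive values is $\frac{(g+1)^2}{g(g+2)}\cdot\frac{K-g}{N-g}$, which decreases with $g$. Hence~\eqref{eq:GV} exceeds $\sigma_0$ only if $N<(4K-1)/3$.

\subsection{Pointer Caching}
Fix $m\in\{0,\dots,K-1\}$. We describe a strategy whose gain approaches $\sigma_m$. Each user stores a pointer into the database, and the server broadcasts the index of a table, called a template. The pointer leads the user to a label in the template, and the label tells it how to read the template. One template thus describes many different tuples of files, which shortens the index.

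Let $L\ge N$ be a power of two, and put
\[
B=2^{K^2}L,\qquad D=L^{G_m},\qquad q=B^D,\qquad J=Kq^{N-m},\qquad F_0=KJ\log q.
\]
We work here with files of $F_0$ bits. Longer files will be cut into blocks of this size.

\emph{Pointers.} View a file as a $K\times J$ array over $\mathbb F_q$. For a database $w$, the \emph{column} at position $(k,i)$ is $(w_1(k,i),\dots,w_N(k,i))$. Let $\mathcal C\subseteq\mathbb F_q^N$ be a Reed--Solomon code of dimension $m$, with $\mathcal C=\{0\}$ if $m=0$. Call $w$ \emph{good} if for every $k$ there is an $i$ such that the column at $(k,i)$ lies in $\mathcal C$. User $k$ then stores the least such $i$, denoted by $z_k$. The fraction of databases that are not good is at most
\begin{equation}\label{eq:good}
K(1-q^{m-N})^J\le Ke^{-K}<\tfrac12.
\end{equation}

\emph{Labels.} A \emph{label} is a tuple $y=(y_{m+1},\dots,y_K)$ with each $y_s\in\{0,\dots,B-1\}^D\subset\mathbb R^D$. There are $q^{K-m}$ labels.

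Let $\mathcal F$ be the set of tuples $f=(f_{m+1},\dots,f_K)$ in which $f_s$ is a real polynomial of degree less than $s$ with coefficients in $\{0,\dots,L-1\}$. Then $|\mathcal F|=D$, and $0\le f_s(j)<LK^K\le B$ for $j\in[K]$. Each ordering $f^{(1)},\dots,f^{(D)}$ of $\mathcal F$ defines a tuple of labels $p=(p_1,\dots,p_K)$ by
\[
p_{j,s}=\big(f^{(1)}_s(j),\dots,f^{(D)}_s(j)\big),\qquad j\in[K],\quad m<s\le K.
\]
Let $\mathcal P$ be the set of these tuples. A polynomial of degree less than $K$ is determined by its values on $[K]$, so $|\mathcal P|=D!$.

The Euclidean distance $r_{k,j,s}=\|p_{k,s}-p_{j,s}\|$ is the same for all $p\in\mathcal P$. For two labels, write $y\sim_{kj}y'$ if $\|y_s-y'_s\|=r_{k,j,s}$ for every $s$. Put
\[
T_k(y,p)=\{j\in[K]:y\sim_{kj}p_j\},
\]
and note that $T_k(p_k,p)=[K]$. The next lemma is the step modelled on~\cite{Beh,RS,GJ}.

\begin{lemma}\label{lem:labels}
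Let $k\in[K]$ and let $y$ be a uniformly random label. The distribution of $T_k(y,p)$ is the same for all $p\in\mathcal P$, and
\[
\Pr\{T_k(y,p)=T\}\le q^{-(|T|-m)^+}\qquad\text{for every }T\subseteq[K].
\]
\end{lemma}

\emph{Templates.} Let the requests $d_1,\dots,d_K$ be distinct. The set $\mathcal C_d=\{(c_{d_1},\dots,c_{d_K}):c\in\mathcal C\}$ is a Reed--Solomon code of length $K$ and dimension $m$. A \emph{template} has one entry at each position $(k,i)\in[K]\times[J]$. An entry is either a \emph{plain} entry $x\in\mathbb F_q^K$, or a \emph{labelled} entry $(y,c,e)$, where $y$ is a label, $c\in\mathcal C_d$ and $e\in\mathbb F_q^K$. User $j$, holding a label $y'$, reads the entry at $(k,i)$ as
\begin{equation}\label{eq:read}
\begin{cases}
x_j&\text{if the entry is plain},\\
c_j&\text{if it is labelled and }y\sim_{kj}y',\\
e_j&\text{otherwise}.
\end{cases}
\end{equation}
To decode, user $j$ takes the label of the entry at $(j,z_j)$, or a fixed default label if that entry is plain. It reads all entries with this label and outputs the resulting array. The template \emph{serves} a good database $w$ if each user $j$ outputs $w_{d_j}$.

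\begin{lemma}\label{lem:template}
For each vector $d$ of distinct requests there is a random template that serves each good database with probability at least
\[
\rho=D!\;2^{-K^2}\,2^{-KF_0}.
\]
\end{lemma}

A covering argument turns this into a signal of about $\log(1/\rho)$ bits per block, in place of $KF_0$ bits.

\begin{example}
Take $N=4$, $K=3$ and $m=1$, and let $\mathcal C$ be the repetition code. User $k$ stores the first position in row $k$ at which all four files agree. This takes about $3\log q$ bits. In a tuple $p\in\mathcal P$, the vectors $p_{1,2},p_{2,2},p_{3,2}$ form an arithmetic progression and have two degrees of freedom, while $p_{1,3},p_{2,3},p_{3,3}$ have three. Accordingly, about $\log D!\approx5\log q$ bits are saved. The gain tends to $5/3$ as $L\to\infty$, whereas the best value of~\eqref{eq:GV} is $3/2$.\qed
\end{example}

\begin{theorem}\label{thm:slope}
For all $N\ge K\ge1$,
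\[
\lim_{M\downarrow0}\frac{K-R^*(M)}{M}=\sigma.
\]
\end{theorem}

The theorem and both lemmas are proved in the Appendix. One consequence is that the condition $N\ge K(K+1)/2$ in~\cite{YMA} cannot be weakened.

\begin{corollary}
If $K\le N<K(K+1)/2$, then $R^*(M)<K-\sigma_0M$ for all $0<M<N/K$. Thus uncoded placement is strictly suboptimal on this whole interval.
\end{corollary}
\begin{proof}
Here $\sigma_0>1$, so~\eqref{eq:rec} with $k=1$ gives $\sigma_1>\sigma_0$. By Theorem~\ref{thm:slope}, the convex function $R^*(M)-K+\sigma_0M$ is negative for all small $M>0$. It is at most zero at $M=N/K$, so it is negative in between.
\end{proof}

\section{Lower Bound on $R^*(M)$}
We first recall the bound of~\cite{YMA} and then strengthen it. Entropies and mutual informations of caching schemes are measured in units of $F$ bits.

\subsection{The Known Bound}
Let $N\ge K$. Theorem~2 of~\cite{YMA}, with its two parameters set to $K$ and $1$, states that $R^*(M)\ge K-\sigma_{\ell-1}M$, where $\ell$ is the least element of $[K]$ with $\sigma_{\ell-1}\le\ell$. In particular,
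\begin{equation}\label{eq:YMA}
R^*(M)\ge K-\sigma M.
\end{equation}
By Theorem~\ref{thm:slope}, this line is tangent to $R^*$ at $M=0$.

No finite family of linear inequalities can improve on~\eqref{eq:YMA} near $M=0$. Indeed, a valid bound $R\ge a-bM$ has either $a<K$, or $a=K$ and $b\ge\sigma$. For fixed $N$ and $K$, this remark covers Theorem~1 of~\cite{APPV}, the bounds of~\cite{YMA}, and every bound computed from a finite linear program as in~\cite{Tian}.

\subsection{An Improved Bound -- An Example}
We therefore use an infinite family of inequalities. The following one is a form of the family of Mat\'u\v{s}~\cite{Mat}. The Appendix contains a direct proof.

\begin{lemma}\label{lem:matus}
For finite random variables $A,A',X,U$ and every integer $t\ge1$,
\begin{align*}
I(U;X)\le{}&I(A;A')+I(U;X|A)+I(U;X|A')\\
&+(t+1)\big[I(U;X|A)+I(U;A|X)\big]+\frac{H(A)}t.
\end{align*}
\end{lemma}

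\begin{example}
We outline the argument for $N=4$ and $K=3$, where $\sigma=5/3$. Suppose that a symmetric scheme has $R=3-\frac53M$, and let $X=X_{(1,2,3)}$. Every step in the proof of~\eqref{eq:YMA} must then be tight. This forces $Z_2$ to be independent of any one file and to carry information $M/3$ about each further file. It also forces $Z_2$ to be independent of $X$ given $W_1$, and given $W_3$. Let $V$ be a fresh sample of $W_4$ given $(Z_2,W_1,W_2,W_3)$, and put $U=(Z_2,V)$. One finds that
\[
I(U;X)\ge M/3,\qquad I(U;X|W_1)=I(U;X|W_3)=I(U;W_1|X)=0.
\]
Lemma~\ref{lem:matus} gives $M/3\le1/t$ for every $t$, so $M=0$.\qed
\end{example}

\subsection{General Lower Bound}
\begin{theorem}\label{thm:lower}
Let $K<N<K(K+1)/2$ and suppose that $\sigma$ is not an integer.
\begin{enumerate}
\item[(i)] Every achievable pair $(M,R)$ satisfies
\begin{equation}\label{eq:quad}
R\ge K-\sigma M+\frac{M^2}{96N^5}.
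\end{equation}
Consequently, for every $\alpha>0$,
\begin{equation}\label{eq:cost}
\alpha M+R\ge K-24N^5\big((\sigma-\alpha)^+\big)^2.
\end{equation}
\item[(ii)] Every pair achievable by linear schemes satisfies
\[
R\ge K-\Big(\sigma-\frac1{8N^4}\Big)M.
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The condition on $\sigma$ excludes few cases. For fixed $K$, the number $\sigma$ is strictly decreasing in $N$, and the proof shows that $1<\sigma<K$ in the stated range. So fewer than $K$ of the $K(K-1)/2-1$ values of $N$ are excluded. For $K=3$ both values are covered: $\sigma=5/3$ for $N=4$ and $\sigma=5/4$ for $N=5$.

\begin{corollary}
If $K<N<K(K+1)/2$ and $\sigma$ is not an integer, then $R^*$ is not affine on any interval $[0,M_0]$ with $M_0>0$. In particular, the achievable region is not described by finitely many linear inequalities.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:slope}, such an affine function would equal $K-\sigma M$. This contradicts~\eqref{eq:quad}.
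\end{proof}

\section{The Critical Database Size}
We now return to the question of~\cite{APPV}. Sending each user its file separately costs $K$, and we ask when nothing is cheaper.

\begin{definition}[\cite{APPV}]
For $\alpha>0$ and $K\ge1$, the \emph{critical database size} $N(\alpha,K)$ is the least $N$ for which $\inf_{M\ge0}\big(\alpha M+R^*(M)\big)=K$.
\end{definition}

Lemmas~2 and~3 of~\cite{APPV} give, for an integer $\alpha\le K/2$,
\begin{equation}\label{eq:old}
\frac{K(K+1)}{2\alpha}\le N(\alpha,K)\le\alpha\left(3\Big\lceil\frac K{2\alpha}\Big\rceil^2-\Big\lceil\frac K{2\alpha}\Big\rceil+1\right),
\end{equation}
with similar bounds for other $\alpha$. The next theorem gives the exact value.

\begin{theorem}\label{thm:critical}
For every $\alpha>0$ and every $K\ge1$,
\[
N(\alpha,K)=\left\lceil\,\sum_{k=1}^K\max\Big\{1,\frac k\alpha\Big\}\right\rceil.
\]
For an integer $\alpha\le K$, this equals $\big\lceil\frac{K(K+1)}{2\alpha}+\frac{\alpha-1}2\big\rceil$.
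\end{theorem}
\begin{proof}
If $N<K$, sending the whole database costs less than $K$. Let $N\ge K$. If $\alpha\ge\sigma$, the infimum is $K$ by~\eqref{eq:YMA}. If $\alpha<\sigma$, it is less than $K$ by Theorem~\ref{thm:slope}. By~\eqref{eq:sigma}, the infimum is therefore $K$ exactly when
\[
N\ge m+\sum_{k=m+1}^K\frac k\alpha\qquad\text{for all }0\le m\le K,
\]
where $m=K$ is the condition $N\ge K$. The right side is at most $\sum_k\max\{1,k/\alpha\}$, with equality at $m=\min\{K,\lfloor\alpha\rfloor\}$. For an integer $\alpha\le K$, use $\sum_{k\le\alpha}(1-k/\alpha)=(\alpha-1)/2$.
\end{proof}

\begin{example}
Let $K=100$ and $\alpha=25$. The bounds~\eqref{eq:old} give $202\le N(\alpha,K)\le275$. The converse~\eqref{eq:YMA} lowers the upper bound to $214$, and the gains~\eqref{eq:GV} do not raise the lower bound. Theorem~\ref{thm:critical} shows that the value is $214$.\qed
\end{example}

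\section{Discussion}
The critical database size is now known for all parameters, and so is the initial slope of the tradeoff for all $N\ge K$. Under the hypotheses of Theorem~\ref{thm:lower}, no pair with positive memory attains this slope, and only nonlinear schemes approach it.

Pointer caching is an existence result. Its files are very long, and it comes close to the gain $\sigma$ only for very small $M$. We have not determined the true order of $R^*(M)-(K-\sigma M)$: under the hypotheses of Theorem~\ref{thm:lower}, it lies between a constant times $M^2$ and $o(M)$. We also do not know whether $R^*$ has an initial line segment when $K<N<K(K+1)/2$ and $\sigma$ is an integer.

\appendix
\section*{Proof of Theorem 1}
By~\eqref{eq:YMA}, $(K-R^*(M))/M\le\sigma$. For the other direction, fix $m$ and $L$ as in Section~III-C and put
\[
M_L=\frac{1+\log J}{F_0},\qquad
R_L=\frac{\log(1/\rho)}{F_0}=K-\frac{\log D!-K^2}{F_0}.
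\]
We show that $(M_L+\varepsilon,R_L+\varepsilon)$ is achievable with zero error for every small $\varepsilon>0$. Pad each file with zeros to $n=\lceil F/F_0\rceil$ blocks of $F_0$ bits. The padded database has $b=nNF_0$ bits, and we regard it as $n$ databases of the kind treated in Section~III-C.

\emph{Placement.} Add a uniformly random $b$-bit string, called a shift, to a fixed database. By~\eqref{eq:good}, all $n$ blocks become good with probability at least $2^{-n}$. The probability that $b2^n$ independent shifts all fail is at most $e^{-b}<2^{-b}$. A union bound over the $2^b$ databases gives a fixed list of $b2^n$ shifts that contains a successful shift for every database. Each user stores the index of the first successful shift and its $n$ pointers into the shifted database. This takes $\lceil\log(b2^nJ^n)\rceil=nF_0M_L+O(\log n)$ bits.

\emph{Delivery.} The server announces $d$, which takes $O(1)$ bits. Suppose first that the requests are distinct. By Lemma~\ref{lem:template}, a tuple of $n$ independent templates serves a given tuple of $n$ good blocks with probability at least $\rho^n$. The same union bound gives a fixed list, depending on $d$, of $\lceil b\rho^{-n}\rceil$ tuples of templates such that every tuple of good blocks is served by one of them. The server sends the index of a tuple that serves the shifted database, using $nF_0R_L+O(\log n)$ bits. Each user decodes its shifted file and removes the shift.

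If the requests are not distinct, the server sends the at most $K-1$ requested files uncoded. This is within the rate $R_L$, because $\log D!=\log|\mathcal P|\le K^2\log q\le F_0$ implies $R_L\ge K-1$. Letting $F\to\infty$ proves the claim.

Memory sharing with the pair $(0,K)$ preserves the gain. Letting $\varepsilon\to0$ and using $D!\ge(D/e)^D$, we get
\[
\liminf_{M\downarrow0}\frac{K-R^*(M)}M\ \ge\ \frac{K-R_L}{M_L}\ \ge\
\frac{D(G_m\log L-2)-K^2}{1+\log K+(N-m)D(K^2+\log L)}.
\]
The right side tends to $G_m/(N-m)=\sigma_m$ as $L\to\infty$. Maximizing over $m$ completes the proof.\qed

\section*{Proof of Theorem 2}
Steps~2 and~3 follow the approach of~\cite{YMA} to~\eqref{eq:YMA}, but keep the slack in each inequality. Steps~4 and~5 show that the slack cannot be too small.

\emph{Step 1: the maximizing index.} The range of $N$ forces $K\ge3$. Choose $m<K$ with $\sigma_m=\sigma$. Since $N>K$, equation~\eqref{eq:rec} expresses $\sigma_{k-1}$ as an average of $k$ and $\sigma_k$ with positive weights. From $\sigma_m\ge\sigma_{m+1}$ we get $\sigma\le m+1$. As $\sigma\ge\sigma_0>1$, this gives $m\ge1$. From $\sigma_{m-1}\le\sigma_m$ we then get $m\le\sigma$. Finally $m\ne K-1$, because $\sigma_{K-1}\le K/2<K-1$. Since $\sigma=G_m/(N-m)$ is not an integer,
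\begin{equation}\label{eq:m}
1\le m\le K-2,\qquad m+\frac1N\le\sigma\le m+1-\frac1N.
\end{equation}

\emph{Step 2: the slack terms.} The case $M=0$ follows from~\eqref{eq:YMA}, so let $0<M\le N$. Take a scheme with parameters $(M,R)$ and error probability below $\varepsilon$, and put $\varphi=\varepsilon+1/F$. Renumber the users and the files by two uniformly random permutations, independent of each other and of the database. Let $X$ be the signal sent when user $k$ requests file $k$, for all $k\in[K]$, in the new numbering. All information quantities below are conditioned on the two permutations.

With this convention, the files are independent and have entropy $1$, and $H(W_k|X,Z_k)\le\varphi$ by Fano's inequality. A quantity that does not involve $X$ is unchanged when users and files are permuted separately. A quantity that involves $X$ is unchanged when one permutation of $[K]$ is applied to both. Symmetry and the independence of the files give, for $s<N$,
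\begin{equation}\label{eq:mono}
I(Z_{[k]};W_s|W_{[s-1]})=I(Z_{[k]};W_{s+1}|W_{[s-1]})\le I(Z_{[k]};W_{s+1}|W_{[s]}).
\end{equation}

Put $v_0=M$, and for $k\in[K]$ define
\begin{gather*}
u_k=\tfrac1kH(Z_{[k]}|W_{[k-1]}),\qquad v_k=\tfrac1kH(Z_{[k]}|W_{[k]}),\\
b_k=u_k-v_k,\qquad \xi_k=v_{k-1}-u_k,\qquad \zeta_k=v_k-(N-k)b_k.
\end{gather*}
We have $kb_k=I(Z_{[k]};W_k|W_{[k-1]})\ge0$. By~\eqref{eq:mono},
\[
kv_k\ge\sum_{s=k+1}^NI(Z_{[k]};W_s|W_{[s-1]})\ge(N-k)kb_k,
\]
so $\zeta_k\ge0$. Also $\xi_1=M-H(Z_1)\ge0$.

For $1\le k<K$, the numbers $h_i=H(Z_i|Z_{[i-1]},W_{[k]})$ are nonincreasing in $i$, by symmetry. The mean of $h_1,\dots,h_k$ is $v_k$, and the mean of $h_1,\dots,h_{k+1}$ is $u_{k+1}$. Put $\iota_k=h_1-h_{k+1}=I(Z_{k+1};Z_{[k]}|W_{[k]})$. Then
\begin{gather}
k(k+1)\,\xi_{k+1}=\sum_{i=1}^k(h_i-h_{k+1})\ge\iota_k\ge0,\label{eq:iota}\\
u_{k+1}\le H(Z_1|W_{[k]})\le v_k+\iota_k.\label{eq:single}
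\end{gather}

Let $\eta=I(X;Z_{m+1}|Z_{[m]},W_{[m]})$. The chain rule and Fano's inequality give
\begin{align}
R&\ge\sum_{k=1}^K\Big[I(X;Z_k|Z_{[k-1]},W_{[k-1]})+I(X;W_k|Z_{[k]},W_{[k-1]})\Big]\notag\\
&\ge\eta+\sum_{k=1}^K(1-kb_k-\varphi).\label{eq:chain}
\end{align}
Put $\lambda_k=\sigma_{\max\{k,m\}}$, so that $\lambda_0=\sigma$ and $\lambda_K=0$. Telescoping gives
\[
\sigma M=\sum_{k=1}^K\lambda_{k-1}\xi_k+\sum_{k=1}^K(\lambda_{k-1}u_k-\lambda_kv_k).
\]
For $k\le m$, the term in the last sum is $\sigma b_k$. For $k>m$ it is $kb_k+\frac{k-\sigma_{k-1}}{N-k}\zeta_k$, because~\eqref{eq:rec} gives $\sigma_{k-1}-\sigma_k=\frac{k-\sigma_{k-1}}{N-k}$. Define
\[
\delta=R+\sigma M-K+(K+1)\varphi.
\]
Adding the expression for $\sigma M$ to~\eqref{eq:chain}, we obtain
\begin{equation}\label{eq:slack}
\delta\ge\varphi+\eta+\sum_{k=1}^K\lambda_{k-1}\xi_k+\sum_{k=1}^m(\sigma-k)b_k+\sum_{k=m+1}^K\frac{k-\sigma_{k-1}}{N-k}\,\zeta_k.
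\end{equation}
Every term on the right is nonnegative, by~\eqref{eq:m} and $\sigma_{k-1}\le\sigma$.

\emph{Step 3: consequences for one cache.} Let $a_s=I(Z_1;W_s|W_{[s-1]})$ for $s\in[N]$. These numbers are nondecreasing by~\eqref{eq:mono}, and their sum is at most $M$. Note that $m+3\le K+1\le N$. Put
\[
\Delta=M-(N-m)a_{m+1},\qquad\Delta'=a_{m+3}-a_{m+1},\qquad\kappa=I(Z_{m+1};X|W_{[m]}).
\]
Since $M\ge\sum_sa_s\ge a_m+(N-m)a_{m+1}+\Delta'$,
\begin{equation}\label{eq:Delta}
0\le a_m+\Delta'\le\Delta.
\end{equation}
Applying~\eqref{eq:single} with $k=m$ and $k=m+1$ gives $a_{m+1}\ge b_{m+1}-\iota_{m+1}$. By the definitions,
\[
(N-m)b_{m+1}=u_{m+1}-\zeta_{m+1}=M-\sum_{k\le m+1}\xi_k-\sum_{k\le m}b_k-\zeta_{m+1}.
\]
Together with~\eqref{eq:iota}, these give
\[
\Delta\le\sum_{k\le m+1}\xi_k+\sum_{k\le m}b_k+\zeta_{m+1}+(N-m)(m+1)(m+2)\,\xi_{m+2}.
\]
In~\eqref{eq:slack}, the variables of these four groups have coefficients at least $1$, $1/N$, $1/N^2$ and $(m+2)/N$, respectively. The first three bounds follow from~\eqref{eq:m}, and the last from $G_{m+1}\ge m+2$. Hence $\Delta\le N^3\delta$.

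Next, by~\eqref{eq:iota} and $m\le\sigma$,
\[
\kappa\le I(Z_{m+1};Z_{[m]},X|W_{[m]})=\iota_m+\eta\le(m+1)\sigma\xi_{m+1}+\eta.
\]
So~\eqref{eq:slack} gives $\kappa+\varphi\le N\delta$. Therefore
\begin{equation}\label{eq:gamma}
\gamma:=\Delta+\kappa+\varphi\le2N^3\delta.
\end{equation}

\emph{Step 4: an auxiliary variable.} From now on, all distributions and information quantities are also conditioned on $W_{[m-1]}$. Write
\[
Z=Z_{m+1},\qquad A=W_m,\qquad C=W_{m+1},\qquad A'=W_{m+2}.
\]
Then $H(C|X,Z)\le\varphi$, $I(Z;A)=a_m$ and $I(Z;X|A)=\kappa$. Exchanging the indices $m$ and $m+2$, which both lie in $[K]$, shows that $I(Z;X|A')=\kappa$.

Let $V$ have the same conditional distribution as $W_{m+3}$ given $(Z,A,A',C)$, and be conditionally independent of $X$ given these variables. The independence of the files and symmetry give
\begin{gather*}
I(V;C|Z)=I(V;Z|C)-I(V;Z)=a_{m+1}-a_m,\\
I(V;A',C|Z,A)=I(V;Z|A,A',C)-I(V;Z|A)=\Delta'.
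\end{gather*}
The second line holds for every ordering of $A,A',C$. Put $U=(Z,V)$. Using the conditional independence of $V$ and $X$, and~\eqref{eq:Delta}, we get
\[
I(U;X|A)=\kappa+I(V;X|Z,A)\le\kappa+I(V;A',C,X|Z,A)=\kappa+\Delta'\le\gamma.
\]
In the same way $I(U;X|A')\le\gamma$. Since $H(C|X,Z)\le\varphi$,
\begin{align*}
I(U;A|X)&=I(Z;A|X)+I(V;A|Z,X)\\
&\le I(Z;A,X)+\varphi+I(V;A,A',X|Z,C)\\
&=a_m+\kappa+\varphi+\Delta'\le\gamma.
\end{align*}
Finally, $a_{m+1}=(M-\Delta)/(N-m)\ge M/N-\Delta$ and $a_m\le\Delta$, so
\[
I(U;X)\ge I(V;X|Z)\ge I(V;C|Z)-\varphi=a_{m+1}-a_m-\varphi\ge\frac MN-2\gamma.
\]

\emph{Step 5: proof of (i).} Apply Lemma~\ref{lem:matus} for each value of the permutations and of $W_{[m-1]}$, and average. Since $I(A;A')=0$ and $H(A)=1$, Step~4 gives
\[
\frac MN\le(2t+6)\gamma+\frac1t\le8t\gamma+\frac1t\qquad\text{for every integer }t\ge1.
\]
Take $t=\lceil2N/M\rceil$, which is at most $3N/M$. Then $M/(2N)\le24N\gamma/M$, so $\gamma\ge M^2/(48N^2)$. By~\eqref{eq:gamma}, $\delta\ge M^2/(96N^5)$. Letting $F\to\infty$ and $\varepsilon\to0$ proves~\eqref{eq:quad}. Minimizing $(\alpha-\sigma)M+M^2/(96N^5)$ over $M\ge0$ gives~\eqref{eq:cost}.

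\emph{Step 6: proof of (ii).} Let the scheme be linear, and fix the permutations. Draw a second database uniformly among those that give the same values of $W_{[m+2]}$ and $Z$ as the first. We may take $V$ to be its file number $m+3$. Given $W_{[m-1]}$, the pair of databases is uniform on an affine space, and $A,A',X,U$ are linear functions of this pair. Their joint entropies are thus proportional to dimensions of sums of subspaces, so they satisfy Ingleton's inequality~\cite{Ing},
\[
I(U;X)\le I(A;A')+I(U;X|A)+I(U;X|A').
\]
After averaging, Step~4 and~\eqref{eq:gamma} give $M/N\le4\gamma\le8N^3\delta$. Letting $\varphi\to0$ proves~(ii).\qed

\section*{Proof of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Any two elements of $\mathcal P$ differ by one permutation of the $D$ coordinates, applied to all their vectors. Applying this permutation to $y$ as well preserves all distances, and it preserves the uniform distribution of $y$. This proves the first claim.

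For the second, suppose that $T_k(y,p)=T$ and let $m<s\le|T|$. Choose $T'\subseteq T$ with $|T'|=s$. By Lagrange interpolation there are real numbers $\omega_j$, $j\in T'$, such that $g(k)=\sum_j\omega_jg(j)$ for every polynomial $g$ of degree less than $s$. This holds whether or not $k\in T'$. It follows that $\sum_j\omega_j=1$ and $\sum_j\omega_jp_{j,s}=p_{k,s}$. Since $y\sim_{kj}p_j$ for all $j\in T'$,
\begin{align*}
0&=\sum_{j\in T'}\omega_j\big(\|y_s-p_{j,s}\|^2-\|p_{k,s}-p_{j,s}\|^2\big)\\
&=\|y_s-p_{k,s}\|^2+2\Big\langle y_s-p_{k,s},\ \sum_{j\in T'}\omega_j(p_{k,s}-p_{j,s})\Big\rangle
=\|y_s-p_{k,s}\|^2.
\end{align*}
So the event $T_k(y,p)=T$ fixes $(|T|-m)^+$ of the vectors $y_s$. These vectors are independent, and each is uniform on $q$ values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
For $p\in\mathcal P$, the \emph{reading} of an entry under $p$ is the vector in $\mathbb F_q^K$ whose $j$th symbol is given by~\eqref{eq:read} with $y'=p_j$. We first construct a random entry whose reading is uniform under every $p$.

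Consider a labelled entry at position $(k,i)$ with $y,c,e$ independent and uniform, and let $\nu_k$ be the distribution of its reading under $p$. Given $T_k(y,p)=T$, the reading agrees with $c$ on $T$ and with $e$ outside $T$. By the first claim of Lemma~\ref{lem:labels}, $\nu_k$ does not depend on $p$. Any $m$ symbols of $c$ are independent and uniform. So, given $T_k(y,p)=T$, each vector is the reading with probability at most
\[
q^{-\min\{|T|,m\}}\,q^{-(K-|T|)}=q^{-K+(|T|-m)^+}.
\]
Multiplying by the bound of Lemma~\ref{lem:labels} and summing over the $2^K$ sets $T$, we get $\nu_k(x)\le2^Kq^{-K}$ for all $x$. Hence
\[
\mu_k(x)=\frac{q^{-K}-2^{-K}\nu_k(x)}{1-2^{-K}}
\]
is a probability distribution on $\mathbb F_q^K$.

Draw the entries of the template independently. With probability $2^{-K}$, the entry at $(k,i)$ is a uniform labelled entry. Otherwise it is a plain entry with distribution $\mu_k$. This distribution does not depend on $p$, and under every $p\in\mathcal P$ the reading of each entry is uniform on $\mathbb F_q^K$.

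Fix a good database $w$ with pointers $z_1,\dots,z_K$, and put $w_d(k,i)=(w_{d_1}(k,i),\dots,w_{d_K}(k,i))$. By the choice of the pointers, $w_d(k,z_k)\in\mathcal C_d$. For $p\in\mathcal P$, let $E_p$ be the event that
\begin{enumerate}
\item[(a)] for each $k$, the entry at $(k,z_k)$ is labelled, with $y=p_k$ and $c=w_d(k,z_k)$; and
\item[(b)] at every other position $(k,i)$, the reading under $p$ is $w_d(k,i)$.
\end{enumerate}
Each of the $K$ conditions in~(a) has probability $2^{-K}q^{-(K-m)}q^{-m}=2^{-K}q^{-K}$. Each condition in~(b) has probability $q^{-K}$. There are $KJ$ positions, so
\[
\Pr(E_p)=2^{-K^2}q^{-K^2J}=2^{-K^2}2^{-KF_0}.
\]
On $E_p$, user $j$ finds the label $p_j$. The readings at the positions in~(b) are correct by definition. At $(k,z_k)$ the reading is $c$, because $T_k(p_k,p)=[K]$, so it is correct too. Thus the template serves $w$ on $E_p$. By~(a), the $D!$ events $E_p$ are disjoint, and their probabilities add up to $\rho$.
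\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matus}]
Let $\theta=I(U;X|A)+I(U;A|X)$, $A_0=A$ and $X_0=X$. For $j=1,2,\dots$, using fresh randomness each time, draw
\[
A_j\sim P_{A|X,U}(\cdot\,|X_{j-1},U),\qquad X_j\sim P_{X|A,U}(\cdot\,|A_j,U).
\]
Both $(A_j,X_{j-1},U)$ and $(A_j,X_j,U)$ are distributed as $(A,X,U)$. Given $U$, the sequence $A_0,X_0,A_1,X_1,\dots$ is a Markov chain whose law is unchanged when all indices are raised by one. The new variables are independent of $(A,A')$ given $(X,U)$.

Fix $j\ge1$ and write $Q=X_j$. Expand $I(A_1,X_1,\dots,A_j,X_j;U|X_0)$ by the chain rule. By the Markov property, the term of $A_i$ is at most $H(A_i|X_{i-1})-H(A_i|X_{i-1},U)=I(U;A|X)$. Likewise the term of $X_i$ is at most $I(U;X|A)$. Hence $I(Q;U|X)\le j\theta$. For $S=A$ and for $S=A'$, it follows that
\begin{equation}\label{eq:QUS}
I(Q;U|S)\le I(X;U|S)+I(Q;U,S|X)=I(X;U|S)+I(Q;U|X)\le I(U;X|S)+j\theta.
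\end{equation}

Put $\psi_j=I(X_j;X_0|U)$. Raising the indices and applying data processing gives $I(Q;A|U)=I(X_{j+1};A_1|U)\ge\psi_{j+1}$. Therefore
\begin{align*}
I(Q;A)&=I(Q;U)+I(Q;A|U)-I(Q;U|A)\ge I(Q;U)+\psi_{j+1}-I(Q;U|A),\\
I(Q;A')&\ge I(Q;U)-I(Q;U|A'),\\
I(Q;A,A')&\le I(Q;X,U)=I(Q;U)+\psi_j.
\end{align*}
Substitute these in $I(A;A')\ge I(Q;A)+I(Q;A')-I(Q;A,A')$, which restates $I(A;A'|Q)\ge0$. Using $I(Q;U)=I(U;X)$ and~\eqref{eq:QUS}, we obtain
\[
I(U;X)\le I(A;A')+I(U;X|A)+I(U;X|A')+2j\theta+\psi_j-\psi_{j+1}.
\]
Average over $j=1,\dots,t$. The lemma follows, since $\psi_{t+1}\ge0$ and $\psi_1\le I(A_1;X_0|U)\le H(A)$.
\end{proof}

\end{document}
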